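\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Th}{\operatorname{Th}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\scan}{\mathsf{scan}}
\newcommand{\find}{\mathsf{find}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Fls}{\mathsf{False}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\imp}{\rightarrow}

\begin{document}

\title{On the Universality of Finitary Saturations\\ as a Model Representation Formalism}
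\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A calculus that is guided by a model has to decide whether a clause is true in it.
Saturated clause sets seem unfit for this purpose, because clause evaluation in their
canonical model is undecidable. We show that they are nevertheless universal for it.
We work without built-in equality, over finite signatures, and with infinitely many spare constants.
A \emph{finitary saturation} is a finite clause set without the empty clause that is saturated up to
redundancy by ordered resolution without selection, such that every ground atom is maximal in a
finite, computable set of ground instances.
Our main result is that every satisfiable, decidable clause theory is conservatively axiomatized by a
finitary saturation, using auxiliary symbols and an atom ordering built for the purpose.
This is a converse to the locality theorem of Basin and Ganzinger.
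We conclude that a finite clause set has a model with decidable clause evaluation if and only if it is
contained in a finitary saturation. If selection is allowed, this fails already for Horn clauses and a
Knuth--Bendix ordering. We also show that neither tree-automatic structures nor any other recursively
enumerable formalism with decidable clause evaluation is universal.
\end{abstract}

\section{Introduction}\label{sec:intro}

The use of a finitely represented model depends on the questions that can be decided about it.
Three levels can be distinguished, see also~\cite{CLP04}:
\begin{enumerate}[label=(\arabic*)]
\item the truth of ground atoms is decidable, as for the models read off from equational
  saturations in~\cite{JRS26};
\item the truth of clauses is decidable, as for ground terms under a total lexicographic path
  ordering~\cite{Comon90};
\item the truth of all first-order sentences is decidable, as for atoms with disequality and
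  membership constraints~\cite{CD94} and for tree-automatic structures~\cite{BlG00}.
\end{enumerate}
A model-guided calculus looks for a false clause, so it needs level~(2). We call such models
\emph{effective}.

Teucke, Voigt, and Weidenbach~\cite{TVW19} compare several formalisms for effective models.
They prove the finite model property for monadic shallow linear Horn (MSLH) clauses and for linear
constrained atoms. They observe that non-linear atoms escape this limitation but lack recursion,
and they conclude that no current formalism is superior to all others.
Superposition is set aside in their study, because clause evaluation in the canonical model of a
saturated clause set is undecidable. Decidability is known for special classes~\cite{HW09}.
This leaves two questions. Which clause sets have an effective model at all? And is there one logical
formalism that covers them all?

We answer both questions by means of saturation. A \emph{finitary saturation} is a finite clause set
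without the empty clause that is saturated up to redundancy by ordered resolution without selection,
such that each ground atom is maximal in a finite, computable set of ground instances. Ground
instances may use infinitely many spare constants. Redundancy is the standard redundancy of ground
inferences~\cite{BG01}, and equality is not built in.

Our main contribution, Theorem~\ref{thm:universal}, is that every satisfiable, decidable clause theory
over a finite signature $\Sigma$ consists of exactly the $\Sigma$-consequences of some finitary
saturation over a larger signature. In particular, every effective model is represented by one.
Conversely, every finitary saturation has an effective model, Theorem~\ref{thm:model}.
Together they give Theorem~\ref{thm:main}:
\begin{quote}
A finite clause set has an effective model if and only if it is contained in a finitary saturation.
\end{quote}
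The ordering in Theorem~\ref{thm:universal} is computable but tailor-made, and we do not claim that a
prover can recognize the set as saturated. Some price of this kind has to be paid: no recursively
enumerable family of effective models suffices, Theorem~\ref{thm:re}.

Our second contribution marks the boundary of this characterization. With selection, there is a
saturated Horn clause set that has no effective model whatsoever, Theorem~\ref{thm:selection}.
On the side of automata, seven clauses satisfied by the lexicographic path ordering have no
tree-automatic model, Theorem~\ref{thm:automata}.

The following variant of an example from~\cite{TVW19} shows why undecidability of the canonical model
is no obstacle. Take an instance $(w_1,\ldots,w_n)$, $(v_1,\ldots,v_n)$ of Post's correspondence problem.
Write its non-empty words as nestings of unary symbols, and let unary symbols $p_i$ stand for the indices.
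Consider
\[
W(\epsilon,\epsilon),\quad W(u,x)\leftrightarrow W(p_i(u),w_i(x)),\qquad
V(\epsilon,\epsilon),\quad V(u,x)\leftrightarrow V(p_i(u),v_i(x)),
\]
together with finitely many negative unit clauses for the remaining argument patterns.
Under a Knuth--Bendix ordering, all resolvents are tautologies. Over its own signature the set has a
single Herbrand model. That model satisfies all clauses $\neg W(p_i(u),x)\lor\neg V(p_i(u),x)$ if and
only if the instance has no solution. For spare constants $a,b$, however, the atoms $W(p_i(a),b)$ and
$V(p_i(a),b)$ are maximal in no ground instance. We may make them true, and then the critical clauses
are false for a simple reason. Theorem~\ref{thm:model} treats all clauses in this way.

The closest earlier work is by Basin and Ganzinger~\cite{BasinG01}. They show that saturation makes
entailment local, and hence decidable if the ordering admits only finitely many relevant instances;
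see also~\cite{CK12}. Theorem~\ref{thm:model} is a short step from their result, using the classical
construction of generic models~\cite{Hodges85}. The main novelty is the converse.
Finite axiomatizations with auxiliary symbols go back to Kleene~\cite{Kleene52} and to Craig and
Vaught~\cite{CV58}, and we borrow their idea of axiomatizing an enumeration of the theory.
They do not address saturation. Bergstra and Tucker~\cite{BT95} specify computable data types by finite
complete rewrite systems, and Givan and McAllester~\cite{GM02} capture polynomial time by local rules.
These two results concern computation on ground terms over a fixed signature. Clause entailment
requires more, namely to cope with arbitrary assumptions about new constants.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:models} builds effective models from
saturations, and Section~\ref{sec:universal} builds saturations from decidable theories.
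Section~\ref{sec:formalisms} compares the result with other formalisms, and
Section~\ref{sec:assumptions} examines its assumptions. We end with a discussion in
Section~\ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelim}

We consider first-order logic without equality. An equality relation can be treated as an ordinary
predicate. Signatures $\Sigma$ are finite and contain a predicate symbol. In addition, there are
\emph{spare constants} $k_1,k_2,\ldots$ that belong to no signature. \emph{Ground} terms, atoms, and
clauses are built from the current signature and the spare constants. A \emph{$\Sigma$-clause} contains
no spare constants, and clause sets $N$ consist of such clauses. Clauses are multisets of literals,
$\square$ is the empty clause, and $\overline L$ is the complement of the literal $L$.
By an \emph{instance} we always mean a ground instance.

A \emph{valuation} on a set $S$ of ground atoms assigns truth values to its members. A \emph{Herbrand
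interpretation} is a valuation on all ground atoms. A ground clause \emph{lies in} $S$ if all its atoms
belong to $S$.

An \emph{atom ordering} $\prec$ is a well-founded total ordering on ground atoms. It extends to literals
by $A\prec\neg A\prec B$ for $A\prec B$, and to clauses as a multiset ordering. It is an
\emph{enumeration ordering} if an algorithm lists all ground atoms in increasing order. An example is a
Knuth--Bendix ordering (KBO) with positive integer weights in which $k_i$ has weight $i$.

A selection function marks negative literals in clauses, and instances inherit the marks.
There are two inference rules on the instances of $N$.
\begin{itemize}
\item \emph{Resolution} derives $C\lor D$ from $C\lor A$ and the main premise $D\lor\neg A$.
  In the first premise, nothing is selected and $A$ is strictly maximal. In the main premise, $\neg A$ is
  selected, or nothing is selected and $\neg A$ is maximal.
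\item \emph{Factoring} derives $C\lor A$ from the main premise $C\lor A\lor A$, in which nothing is
  selected and $A$ is maximal.
\end{itemize}
The set $N$ is \emph{saturated} if the conclusion of every such inference follows from instances of $N$
that are smaller than the main premise~\cite{BG01}. The definition in~\cite{TVW19} asks that the
non-ground conclusions be redundant or present. By lifting, it implies ours when it is applied to the
same set of ground terms.

A \emph{finitary saturation} consists of a finite clause set $N$ with $\square\notin N$ and an atom
ordering such that
\begin{enumerate}[label=(\roman*)]
\item $N$ is saturated without selection, and
\item for every ground atom $A$, the set of instances of $N$ with maximal atom $A$ is finite and can be
  computed from $A$.
\end{enumerate}
Condition~(ii) holds for every enumeration ordering, by matching the clauses against the atoms up
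to~$A$. It also holds for every decidable ordering for which $N$ is \emph{reductive}. This means that a
literal contains all variables of its clause whenever it is maximal in some instance.

A \emph{clause theory} over $\Sigma$ is a set $U$ of $\Sigma$-clauses that contains all $\Sigma$-clauses it
entails. For a $\Sigma$-structure $\cA$, let $\Th(\cA)$ be the set of $\Sigma$-clauses true in $\cA$.
The structure is \emph{effective} if $\Th(\cA)$ is decidable. A clause set over
$\Sigma'\supseteq\Sigma$ \emph{presents} $U$ if the $\Sigma$-clauses it entails are exactly those in $U$.
It \emph{represents} $\cA$ if it presents $\Th(\cA)$.

We describe Turing machines by rules $l\Rightarrow r$ that rewrite ground terms at the root. Tape symbols
are unary function symbols, and a word is a nesting of them that ends in a constant $\nil$.
A configuration is a term $q(u,w)$, where $q$ is the state, $u$ is the reversed tape to the left of the
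head, and $w$ is the rest of the tape. A case distinction on the top symbols of $u$ and $w$ gives finitely
many rules. Each $r$ is linear and contains only variables of $l$. For a deterministic machine, the
left-hand sides can be taken pairwise non-unifiable.

\section{Model Properties of Saturated Clause Sets}\label{sec:models}

Call a set $S$ of ground atoms \emph{closed} if every instance of $N$ whose maximal atom is in $S$ lies
in~$S$. The following lemma is the locality argument of~\cite{BasinG01} in the form that we need.

\begin{lemma}\label{lem:local}
Let $N$ be saturated without selection, let $\square\notin N$, and let $S$ be closed. Every valuation on $S$
that satisfies the instances lying in $S$ extends to a Herbrand model of $N$.
\end{lemma}
\begin{proof}
Extend the valuation by recursion along $\prec$. An atom $A\notin S$ becomes true if and only if there is an
instance $C\lor A$ in which $A$ is strictly maximal and $C$ is false.

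Suppose that $D$ is the least false instance. It is not empty, and its maximal atom $A$ is not in $S$.
If its maximal literal is $A$, then $A$ cannot be strictly maximal, for it would have been made true.
So factoring applies to $D$. If its maximal literal is $\neg A$, then $A$ is true because of some instance
$C\lor A$ with $C$ false. So resolution applies to $D$. In both cases the conclusion is false. But it
follows from instances smaller than $D$, which are true.
\end{proof}

\begin{corollary}\label{cor:decide}
For a finitary saturation $N$, it is decidable whether $N\cup\Gamma$ is satisfiable, where $\Gamma$ is a
given finite set of ground literals. Hence, it is decidable whether $N$ entails a given clause.
\end{corollary}
\begin{proof}
Start with the atoms of $\Gamma$. With each atom $A$, add the other atoms of the instances with maximal
atom $A$. They are finitely many and smaller than $A$. By K\H{o}nig's lemma, this computes a finite closed
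set $S$. By Lemma~\ref{lem:local}, it suffices to test $\Gamma$ and the instances lying in $S$ for
propositional satisfiability. For entailment, replace the variables of the clause by fresh spare constants
and complement its literals.
\end{proof}

\begin{theorem}[Effective Models]\label{thm:model}
Every finitary saturation $N$ has a Herbrand model in which the truth of clauses, with or without spare
constants, is decidable.
\end{theorem}
\begin{proof}
Enumerate all these clauses as $C_0,C_1,\ldots$ and all ground atoms as $B_0,B_1,\ldots$, with repetitions
allowed. We grow a finite set $\Gamma$ of ground literals such that $N\cup\Gamma$ stays satisfiable.
Lemma~\ref{lem:local} with $S=\emptyset$ permits us to start with $\Gamma=\emptyset$.

At stage $i$, first add $B_i$ or $\neg B_i$. Then let $\sigma$ replace the variables of $C_i$ by distinct spare
constants that occur neither in $\Gamma$ nor in $C_i$. Add the complements of all literals of $C_i\sigma$ if
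this preserves satisfiability. All steps are computable by Corollary~\ref{cor:decide}.

In the limit we obtain a Herbrand interpretation $\cI$. Each finite part of it is consistent with $N$, so
it satisfies every instance of $N$. If the complements were added at stage $i$, then $C_i$ is false
in~$\cI$. Otherwise, $N\cup\Gamma\models C_i\sigma$ held at that stage. As the constants were fresh, we get
$N\cup\Gamma\models C_i$, and $C_i$ is true in~$\cI$.
\end{proof}

Ground clauses can be evaluated in this model as well. So a false instance of a false clause can be found
by search, which is what a model-guided calculus asks for.

\section{Representing Decidable Theories by Saturation}\label{sec:universal}

Fix a satisfiable, decidable clause theory $U$ over $\Sigma$. We construct a finite clause set that
presents $U$ and an ordering under which atoms can be assigned one after another without ever reaching a
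dead end.

Borrowing a term from constraint satisfaction~\cite{Freuder82}, call $N$ \emph{backtrack-free} for $\prec$
if the following holds for every set $S=\{B\mid B\prec A\}$: each valuation on $S$ that satisfies the
instances lying in $S$ extends to a Herbrand model of $N$.

\begin{lemma}\label{lem:backtrack}
Let $N$ be finite, satisfiable, and backtrack-free, and let $N_0$ be a finite set of clauses entailed by
$N$ over the same signature. Then some finite set $N^*\supseteq N\cup N_0$ is equivalent to $N$ and
saturated without selection.
\end{lemma}
\begin{proof}
Close $N\cup N_0$ under the following step: apply a most general unifier of two literals of the same sign,
and delete one of the two. Up to variable renaming, the result $N^*$ is finite. It is equivalent to $N$ and
contains $N$, so it is backtrack-free. Deleting a duplicate literal from an instance of $N^*$ yields a smaller
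instance of $N^*$. This settles all factoring inferences.

Consider a resolution inference from $C\lor A$ and $D\lor\neg A$. If $D$ contains $\neg A$, then $D$ is a
smaller instance that implies $C\lor D$. If $D$ contains $A$, then so is $C\lor A$. Otherwise, $C\lor D$ lies
in $S=\{B\mid B\prec A\}$. Every valuation that satisfies the instances lying in $S$ extends to a model of
$N^*$, and therefore satisfies $C\lor D$. All these instances are smaller than the main premise.
\end{proof}

The clause set will say that a list of false literals never passes a test for being an instance of $U$.
The next example shows how the atoms of this test have to be ordered.

\begin{example}
Let $U=\Th(\mathbb{Q},<)$, and let $A_0,A_1,A_2$ be the atoms $k_1<k_2$, $k_2<k_3$, and $k_3<k_1$, in this
order. An auxiliary atom $F$ is defined to be equivalent to $A_0\land A_1$. A successful run
$B_0,\ldots,B_n$ of the test on $\neg A_2\lor\neg A_1\lor\neg A_0$ contributes the instances
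\[
\neg A_2\lor\neg F\lor B_0,\qquad B_0\imp B_1,\quad\ldots,\quad B_{n-1}\imp B_n,\qquad \neg B_n.
\]
We put $F$ between $A_1$ and $A_2$, and we set $B_n\prec\cdots\prec B_0\prec A_2$. Then the values of $F$ and
of the $B_i$ are forced, and the cycle is excluded at the moment when $A_2$ is assigned.

An unsuccessful run lacks the unit clause $\neg B_n$. For example, it may get stuck at a spare constant,
which no clause can recognize. Under the same ordering, $B_n$ could then be set to false for no reason. This
might exclude the only value of $A_2$ that $U$ permits. Unsuccessful runs are therefore ordered in the
opposite direction and placed after $A_2$. Decidability of $U$ tells us when enough successful runs have
been placed before $A_2$.
\end{example}

We now describe the construction in full. All symbols introduced below are new, and together with $\Sigma$
they form the signature $\Sigma'$. A \emph{base atom} is a ground atom over $\Sigma'$ whose predicate belongs
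to $\Sigma$. Its arguments may contain new symbols. A \emph{$U$-valuation} is a valuation on all base atoms
that satisfies all instances of $U$.

\begin{lemma}\label{lem:base}
Let $D$ be a clause of base literals. Then $D$ is an instance of $U$ if and only if no $U$-valuation falsifies
it. This property is decidable.
\end{lemma}
\begin{proof}
Call a ground term \emph{alien} if its top symbol is not in $\Sigma$. Replace the maximal alien subterms of $D$
by variables, using the same variable exactly for equal terms. This yields a $\Sigma$-clause $C$.
If $C\in U$, then $D$ is an instance of $U$, and all $U$-valuations satisfy it.

If $C\notin U$, then some assignment falsifies $C$ in a model $\cA$ of $U$. Map the replaced terms to the values
of their variables, and all other alien terms to arbitrary elements. Evaluate the symbols of $\Sigma$ in $\cA$.
This gives a $U$-valuation that falsifies $D$. In particular, $D$ is not an instance of $U$.
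\end{proof}

Lists are built from $\nil$ and a binary symbol $\cdot$ that associates to the right. For each predicate $P$ of
$\Sigma$, take function symbols $P^+$ and $P^-$ of the same arity. Put $\code{P(\bar t)}=P^+(\bar t)$ and
$\code{\neg P(\bar t)}=P^-(\bar t)$, and let
$[L_1,\ldots,L_n]=\code{L_1}\cdot\ldots\cdot\code{L_n}\cdot\nil$.

Let $\Delta$ consist of the function symbols of $\Sigma$ and the symbols $P^\pm$. Consider a sequence of terms
over $\Delta$ and variables $x_0,x_1,\ldots$. Its \emph{word} is the concatenation of their prefix notations,
where $x_i$ is written as $\#1^i$ with two further letters $\#$ and $1$. The word determines the sequence.
Choose a Turing machine that accepts exactly the reversed words of the sequences
$\code{L_1},\ldots,\code{L_n}$ with $L_1\lor\cdots\lor L_n\in U$. Let $q_0$ be its initial state and $q_f$ its
accepting state, and let $\hat d$ be the unary symbol for the letter $d$. To the rules of the machine we add
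\begin{align*}
\scan(f(x_1,\ldots,x_n)\cdot y,\,e,\,w)&\Rightarrow\scan(x_1\cdot\ldots\cdot x_n\cdot y,\,e,\,\hat f(w))
   \qquad\text{for } f\in\Delta,\\
\scan(x\cdot y,\,e,\,w)&\Rightarrow\find(x\cdot y,\,e,\,e,\,\hat\#(w)),\\
\find(y,\,x\cdot e',\,e,\,w)&\Rightarrow\find(y,\,e',\,e,\,\hat 1(w)),\\
\find(x\cdot y,\,x\cdot e',\,e,\,w)&\Rightarrow\scan(y,\,e,\,w),\\
\scan(\nil,\,e,\,w)&\Rightarrow q_0(\nil,w).
\end{align*}
The resulting system is finite and non-deterministic. No rule introduces a variable.

\begin{lemma}\label{lem:test}
For a ground term $t$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For some ground $e$, the term $\scan(t,e,\nil)$ rewrites to a term with top symbol $q_f$.
\item $t=[L_1,\ldots,L_n]$, where $L_1\lor\cdots\lor L_n$ is an instance of $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $e=e_0\cdot\ldots\cdot e_{j-1}\cdot e'$ with $j$ maximal, and let $\sigma_e=\{x_i\mapsto e_i\mid i<j\}$.
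There are two ways to get from one $\scan$-term to the next. One replaces the first list entry by its arguments
and records its top symbol. The other removes a first entry that equals some $e_i$ and records $\#1^i$.

By induction, $\scan(t,e,\nil)$ thus reaches $\scan(\nil,e,w)$ if and only if
$t=s_1\sigma_e\cdot\ldots\cdot s_n\sigma_e\cdot\nil$ for a sequence $s_1,\ldots,s_n$ of terms over $\Delta$ and
$x_0,\ldots,x_{j-1}$ whose reversed word is $w$. The Turing machine then accepts if and only if this sequence
encodes a clause of $U$. Finally, every grounding substitution for $x_0,\ldots,x_{j-1}$ is of the
form~$\sigma_e$.
\end{proof}

The clause set $N_U$ uses a unary predicate $\Fls$, a ternary predicate $\Run$, a unary symbol $s$, and a symbol
$h_\rho$ for every rule $\rho$. It consists of the following clauses:
\begin{gather}
\Fls(\nil),\label{c:nil}\\
\Fls(\code{L}\cdot y)\leftrightarrow(\overline L\land\Fls(y)),\label{c:cons}\\
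L\lor\neg\Fls(y)\lor\Run(\scan(\code{L}\cdot y,e,\nil),\,m,\,\nil),\label{c:start}\\
\Run(l,\,s(m),\,z)\imp\Run(r,\,m,\,h_\rho(\bar x,z)),\label{c:step}\\
\neg\Run(q_f(x,y),\,m,\,z).\label{c:stop}
\end{gather}
Here $L$ ranges over $P(x_1,\ldots,x_n)$ and $\neg P(x_1,\ldots,x_n)$ for the predicates $P$ of $\Sigma$, and
\eqref{c:cons} abbreviates three clauses. In~\eqref{c:step}, $\rho=(l\Rightarrow r)$ ranges over the rules,
$\bar x$ lists the variables of $l$, and $m,z$ are further variables. The second argument of $\Run$ bounds the
number of remaining steps. The third records the steps already taken.

\begin{lemma}\label{lem:entails}
$N_U\models U$.
\end{lemma}
\begin{proof}
Suppose that a Herbrand model of $N_U$ falsifies an instance $L_1\lor\cdots\lor L_n$ of $U$. Since $U$ is
satisfiable, $n\geq1$. By~\eqref{c:nil} and~\eqref{c:cons}, the atom $\Fls([L_2,\ldots,L_n])$ is true.
By~\eqref{c:start}, so is $\Run(\scan([L_1,\ldots,L_n],e,\nil),m,\nil)$ for all ground $e$ and $m$. Take $e$ from
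Lemma~\ref{lem:test}, and let $m=s^j(\nil)$, where $j$ is the length of an accepting rewrite sequence.
Then~\eqref{c:step} leads to a contradiction with~\eqref{c:stop}. Thanks to the spare constants, entailment of
all instances implies entailment of $U$.
\end{proof}

Next we define the ordering. If $B\imp B'$ is an instance of~\eqref{c:step}, call $B'$ a \emph{successor} of $B$.
A ground $\Run$-atom is \emph{doomed} if zero or more successor steps lead from it to an atom negated
in~\eqref{c:stop}. All other ground $\Run$-atoms are \emph{safe}. The distinction is decidable, because an atom
has finitely many successors and their second argument is smaller.

Let $A_0,A_1,\ldots$ be a computable enumeration of the base atoms without repetitions. We assign finitely many
\emph{prerequisites} to each ground atom.
\begin{enumerate}[label=(P\arabic*)]
\item\label{p:doomed} The prerequisites of a doomed atom are its doomed successors.
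\item\label{p:safe} A safe atom occurs positively in at most one instance of~\eqref{c:start} or~\eqref{c:step},
  because its arguments determine the clause and all its variables. Its prerequisites are the other atoms of
  this instance, if there is one.
\item\label{p:false} The prerequisites of $\Fls(\code{L}\cdot t)$ are $\Fls(t)$ and the atom of $L$.
  Other $\Fls$-atoms have none.
\item\label{p:base} The prerequisites of $A_k$ include $A_0,\ldots,A_{k-1}$. Moreover, consider each choice of
  $L_i\in\{A_i,\neg A_i\}$ for which $L_k\lor\cdots\lor L_0$ is an instance of $U$. It contributes
  $\Fls([L_{k-1},\ldots,L_0])$ and one doomed atom of the form
  $\Run(\scan([L_k,\ldots,L_0],e,\nil),m,\nil)$.
\end{enumerate}
The doomed atom in~\ref{p:base} exists by Lemma~\ref{lem:test}. We take the first one in some fixed computable
enumeration.

\begin{lemma}\label{lem:order}
There is an enumeration ordering in which every atom comes after its prerequisites.
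\end{lemma}
\begin{proof}
Prerequisites are computable. For~\ref{p:base}, use Lemma~\ref{lem:base} to find the relevant choices, and then
search for the doomed atoms.

We show that there is no infinite chain in which each atom is a prerequisite of the one before. From a doomed
atom, a chain continues only through doomed atoms, whose second arguments shrink. Along safe atoms, the third
arguments shrink, and a chain that has left the safe atoms never returns to them. So an infinite chain would
eventually consist of $\Fls$-atoms and base atoms. Along $\Fls$-atoms the arguments shrink, so it would contain
infinitely many base atoms. But by~\ref{p:false} and~\ref{p:base}, the next base atom after $A_k$ has an index
smaller than $k$.

By K\H{o}nig's lemma, each atom has finitely many direct and indirect prerequisites. Go through any computable
enumeration of all ground atoms. For each atom not yet output, recursively output its missing prerequisites and
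then the atom itself.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $S$ be a set of ground atoms that is closed under prerequisites and contains finitely many base atoms. Let
$v$ be a valuation on $S$ that satisfies the instances of $N_U$ lying in $S$.
\begin{enumerate}[label=(\alph*)]
\item Some $U$-valuation agrees with $v$ on the base atoms in $S$.
\item For every such $U$-valuation $\cJ$, some Herbrand model of $N_U$ extends both $v$ and $\cJ$.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with two observations. First, every doomed atom in $S$ is false. This follows by induction on its second
argument from~\eqref{c:stop}, \eqref{c:step}, and~\ref{p:doomed}. Second, an atom $\Fls([L_1,\ldots,L_n])$ in $S$ is
true exactly if all $L_i$ are false. This follows by induction on $n$ from~\eqref{c:nil}, \eqref{c:cons},
and~\ref{p:false}.

(a) If $S$ contains no base atom, apply Lemma~\ref{lem:base} to $\square$. Otherwise, its base atoms are
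$A_0,\ldots,A_k$ for some $k$. Let $L_i\in\{A_i,\neg A_i\}$ be false under $v$. Suppose that
$L_k\lor\cdots\lor L_0$ is an instance of $U$. By~\ref{p:base}, some instance
\[
L_k\lor\neg\Fls([L_{k-1},\ldots,L_0])\lor B
\]
of~\eqref{c:start} with $B$ doomed lies in $S$. It is false by the two observations, a contradiction. Hence
Lemma~\ref{lem:base} provides a $U$-valuation that falsifies all $L_i$.

(b) Keep $v$ on $S$, and use $\cJ$ for the base atoms. Outside $S$, make doomed atoms false and safe atoms true.
Define the $\Fls$-atoms outside $S$ by recursion on their argument according to~\eqref{c:nil}
and~\eqref{c:cons}, and make them false where neither applies.

All doomed atoms are now false, so~\eqref{c:stop} holds. Consider an instance of~\eqref{c:nil}
or~\eqref{c:cons}. If the atom that it defines is outside $S$, it holds by construction. Otherwise, it lies in $S$
by~\ref{p:false}. Consequently, the second observation now holds for all lists of base literals.

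Consider an instance of~\eqref{c:start} or~\eqref{c:step}, and let $B$ be its positive $\Run$-atom. If $B$ is safe
and outside $S$, then $B$ is true. If $B$ is safe and in $S$, then the instance lies in $S$ by~\ref{p:safe}.
It remains to consider a doomed $B$. In~\eqref{c:step}, the atom on the left is then doomed as well, hence false.
In~\eqref{c:start}, Lemma~\ref{lem:test} shows that the scanned term is $[L_1,\ldots,L_n]$ for an instance
$L_1\lor\cdots\lor L_n$ of $U$. Since $\cJ$ satisfies this instance, $L_1$ is true or $\Fls([L_2,\ldots,L_n])$ is
false. Thus the instance of~\eqref{c:start} holds.
\end{proof}

\begin{theorem}[Universality]\label{thm:universal}
Every satisfiable, decidable clause theory $U$ over $\Sigma$ is presented by a finitary saturation over a finite
extension of $\Sigma$, with an enumeration ordering. The saturation can be chosen to contain any given finite
$N_0\subseteq U$. It can be computed, together with its ordering, from $N_0$ and a decision procedure for~$U$.
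\end{theorem}
\begin{proof}
Let $C\notin U$ be a $\Sigma$-clause, and replace its variables by distinct spare constants. As in the proof of
Lemma~\ref{lem:base}, some $U$-valuation falsifies the result. By Lemma~\ref{lem:extend}(b) with $S=\emptyset$, it
extends to a model of $N_U$. Hence $N_U\not\models C$. With Lemma~\ref{lem:entails}, we find that $N_U$ presents
$U$. In particular, $N_U$ is satisfiable.

For the ordering of Lemma~\ref{lem:order}, each set $\{B\mid B\prec A\}$ is finite and closed under prerequisites.
So $N_U$ is backtrack-free by Lemma~\ref{lem:extend}. Lemma~\ref{lem:backtrack} yields an equivalent saturated set
that contains $N_0$. It is finitary because the ordering is an enumeration ordering. Every step of the
construction is computable.
\end{proof}

\begin{theorem}[Characterization]\label{thm:main}
Allow saturations over finite extensions of $\Sigma$.
\begin{enumerate}[label=(\alph*)]
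\item A satisfiable clause theory over $\Sigma$ is decidable if and only if a finitary saturation presents it.
\item A $\Sigma$-structure is effective if and only if a finitary saturation represents it.
\item A finite set of $\Sigma$-clauses has an effective model if and only if a finitary saturation contains it.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~(a) combines Theorem~\ref{thm:universal} and Corollary~\ref{cor:decide}, and (b) is a special case.
For~(c), let $\cA$ be an effective model of $N_0$, and apply Theorem~\ref{thm:universal} to
$\Th(\cA)\supseteq N_0$. The converse follows from Theorem~\ref{thm:model}.
\end{proof}

\section{Model Representation Formalisms}\label{sec:formalisms}

The formalisms studied in~\cite{TVW19} are MSLH clause sets, atoms with disequality constraints, implicit
generalizations, and atoms with membership constraints. Whether the atoms are linear or not, their models are
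first-order definable in the term algebra with equality and regular membership predicates. The theory of that
structure is decidable~\cite{CD94}. So Theorem~\ref{thm:universal} translates all of them into finitary
saturations. It does the same for tree-automatic structures, for Presburger arithmetic, and for the ordered field
of real numbers. More generally, if any calculus stops on a clause set with an effective model, then that clause
set is contained in a finitary saturation.

Tree automata read directly on terms give only the finite model property~\cite{TVW19}. They become much stronger
if they read tuples and the domain may be encoded freely. We show that even then they miss a small and familiar
example.

We use the description of tree-automatic structures by finite sets $X\subseteq\{0,1\}^*$,
see~\cite[Proposition~3.1]{CL07}. The \emph{subtree} of $X$ at a node $u$ is $X|_u=\{w\mid uw\in X\}$. A relation on
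such sets is \emph{regular} if a deterministic bottom-up automaton recognizes it, reading all components in
parallel. Replacing the subtree of a tuple at $u$ by one that evaluates to the same state preserves membership.
A structure is \emph{tree-automatic} if, up to isomorphism, its domain, its predicates, and the graphs of its
functions are regular. Then every first-order definable relation is regular~\cite{BlG00}.

Let $N_{\mathrm{lpo}}$ consist of the clauses
\begin{gather*}
\neg R(x,y)\lor\neg R(y,x),\qquad R(x,z)\imp R(x,y)\lor R(y,z),\qquad R(x,g(x)),\\
G(c),\qquad G(x)\imp G(g(x)),\\
R(y,y')\imp R(f(x,y),f(x,y')),\qquad G(y)\land R(x,x')\imp R(f(x,y),f(x',y')).
\end{gather*}
The proof below cuts trees at a node, in the spirit of Delhomm\'e's decomposition method~\cite{Del04}.

\begin{theorem}\label{thm:automata}
$N_{\mathrm{lpo}}$ has an effective model, but no tree-automatic model.
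\end{theorem}
\begin{proof}
On the terms over $f,g,c$, let $R(t,t')$ mean that $t$ is smaller than $t'$ in the lexicographic path ordering with
precedence $f>g>c$. Let $G(t)$ mean $R(t,f(c,c))$. The clauses follow from the definition of this total ordering.
Its existential theory is decidable~\cite{Comon90}, so the model is effective.

Suppose that there is a tree-automatic model. The first two clauses make $R$ asymmetric and transitive. Let the
automaton for $R$ have fewer than $m$ states, and put
\[
F(z_1,\ldots,z_{2m})=f(\ldots f(f(z_1,z_2),z_3)\ldots,z_{2m}).
\]
By the last two clauses, $R(F(\bar z),F(\bar z'))$ holds for tuples over $G$ whenever $R(z_i,z_i')$ holds at the first
position $i$ where they differ.

Fix an automaton for the graph of $F$, and use its states as colours. By the product version of Ramsey's theorem,
there is an $n$ such that every colouring of a product of $2m$ sets of size $n$ is constant on a product of
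two-element subsets. Let $Y$ consist of the values of $c,g(c),\ldots,g^{n-1}(c)$. This is an $R$-chain in $G$. Choose
$h$ greater than the length of all words in the members of $Y$.

We next find a node $u$ of length $h$ and an $R$-chain $Z\subseteq G$ of size $n$ whose members agree outside the
subtree at $u$. By Ramsey's theorem, the values of $c,g(c),g^2(c),\ldots$ have an infinite subsequence
$t_1,t_2,\ldots$ with the following properties. All $t_i$ agree on the words shorter than $h$. For each $u$ of length
$h$, the $G$-state of $t_i|_u$ is independent of $i$, and the $R$-state of $(t_i|_u,t_j|_u)$ is independent of $i<j$.

Turn $t_1$ into $t_2$ by replacing these subtrees one at a time. All intermediate sets belong to $G$. Since
$R(t_1,t_2)$ holds, the second clause yields two consecutive sets $X,X'$ with $R(X,X')$. Let $u$ be the node at which
they differ, and obtain $X_i$ from $X$ by putting $t_i|_u$ at $u$. Then $X_1=X$ and $X_2=X'$. Equality of the states
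gives $X_i\in G$ and $R(X_i,X_j)$ for $i<j$. Put $Z=\{X_1,\ldots,X_n\}$.

Consider the tuples $\bar z$ with odd coordinates in $Y$ and even coordinates in $Z$. Colour each by the state
reached at $u$ on $(\bar z,F(\bar z))$. Take a monochromatic product $\prod_i\{a_i,b_i\}$ with $R(a_i,b_i)$.
For $\bar z,\bar z'$ in this product, replace the subtree of $(\bar z,F(\bar z))$ at $u$ by that of
$(\bar z',F(\bar z'))$. The result is still in the graph of $F$. Its arguments are the odd coordinates of $\bar z$,
which are empty at and below $u$, and the even coordinates of $\bar z'$. Hence, within the product, $F(\bar z)|_u$
depends only on the even coordinates, and the rest of $F(\bar z)$ depends only on the odd ones.

Let $\bar z^{\,i}$ have $b_i$ at position $i$ and $a_j$ at all other positions $j$. For odd $i$ and even $j$, we have
$R(F(\bar z^{\,i}),F(\bar z^{\,j}))$ exactly if $j<i$. The subtree of this pair at $u$ depends only on $j$, and the rest
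depends only on $i$. Two of the $m$ even positions, say $j<j'$, give the same $R$-state at $u$. For $i=j+1$, the
automaton must accept the pair for $j$ and reject the pair for $j'$. This is impossible.
\end{proof}

Tree-automatic presentations can be recognized, and hence enumerated. No formalism with this property is universal.

\begin{theorem}\label{thm:re}
Let $\cA_0,\cA_1,\ldots$ be structures such that the signature of $\cA_i$ and a decision procedure for $\Th(\cA_i)$ can
be computed from $i$. Then some finite clause set has an effective model, but no $\cA_i$ is a model of it.
\end{theorem}
\begin{proof}
Fix a unary predicate $P$, a unary symbol $g$, and a constant $c$. Let $L_i$ be $\neg P(g^i(c))$ if $\cA_i$ interprets
these symbols and satisfies $P(g^i(c))$. Otherwise, let $L_i$ be $P(g^i(c))$. A clause follows from the $L_i$ exactly if
it is a tautology or contains one of them. So they generate a satisfiable, decidable clause theory.
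Theorem~\ref{thm:universal} presents it by a finitary saturation $N$, which has an effective model by
Theorem~\ref{thm:model}. But $N\models L_i$, so $\cA_i$ is not a model of $N$.
\end{proof}

\section{The Role of the Assumptions}\label{sec:assumptions}

The MSLH saturations in~\cite{TVW19} use selection. In general, selection destroys Theorem~\ref{thm:model}, and
no change of model repairs it.

Fix a deterministic Turing machine whose halting configurations rewrite to constants $\yes$ and $\no$. Let $t_k$ be
its initial configuration on input $k$. Choose the machine such that no decidable set contains every $k$ with
$t_k\Rightarrow^*\yes$ and no $k$ with $t_k\Rightarrow^*\no$. For example, it may run the $k$-th program on $k$ and report
whether the result is zero. Let $N_{\mathrm{sel}}$ consist of the following clauses, where $l\Rightarrow r$ ranges over
the rules and selected literals are underlined:
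\begin{gather}
H(\yes,\nil,\yes),\qquad H(\no,\nil,\no),\qquad H(r,n,z)\imp H(l,s(n),z),\label{s:def}\\
\underline{\neg H(x,n,\yes)}\lor\neg H(x,m,\no),\label{s:main}\\
\neg H(r,n,\yes)\lor\underline{\neg H(l,m,\no)},\label{s:half}\\
\underline{\neg H(\yes,m,\no)}.\label{s:end}
\end{gather}

\begin{theorem}[Selection]\label{thm:selection}
The Horn clause set $N_{\mathrm{sel}}$ is satisfiable and saturated with selection, under a KBO that is an enumeration
ordering. It has no effective model.
\end{theorem}
\begin{proof}
Give $s$ a weight greater than the size of every $r$. Give $k_i$ weight $i$ and all other symbols weight one. Then the
positive literals in~\eqref{s:def} are strictly maximal in all instances. So every inference resolves one of them
with a selected literal.

From~\eqref{s:main} we obtain instances of~\eqref{s:half} and~\eqref{s:end}. The selected literal in~\eqref{s:half}
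resolves only with the clause for the same rule, because the machine is deterministic. The result is an instance
of~\eqref{s:main}. No inference applies to~\eqref{s:end}. Thus every conclusion is itself an instance of
$N_{\mathrm{sel}}$, and it is smaller than its main premise. The set is saturated, and hence satisfiable by the
completeness of ordered resolution with selection~\cite{BG01}.

Consider the clause $\neg H(t_k,n,\yes)$ in an arbitrary model. If $t_k\Rightarrow^*\yes$, it is false
by~\eqref{s:def}. If $t_k\Rightarrow^*\no$, it is true by~\eqref{s:def} and~\eqref{s:main}. An effective model would
therefore separate the two sets of inputs.
\end{proof}

Condition~(ii) in the definition of a finitary saturation cannot be dropped either. This follows by applying the next
proposition to $N_{\mathrm{sel}}$.

\begin{proposition}
Every satisfiable finite clause set is contained in a satisfiable finite clause set, over a larger signature, that is
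saturated without selection under a decidable atom ordering of type $\omega+\omega$.
\end{proposition}
\begin{proof}
The consequences of the set form a recursively enumerable clause theory $U$. The construction of $N_U$ only needs a
machine that accepts $U$. Decidability was used only to compute~\ref{p:base}.

Order all doomed atoms first, respecting~\ref{p:doomed}. Then order the remaining atoms as in Lemma~\ref{lem:order}. In
place of~\ref{p:base}, put before $A_k$ the atoms $A_0,\ldots,A_{k-1}$ and $\Fls([L_{k-1},\ldots,L_0])$ for \emph{all}
choices of signs. Both parts are computable. Each set $\{B\mid B\prec A\}$ is closed under prerequisites and contains
finitely many base atoms. So Lemmas~\ref{lem:entails}, \ref{lem:extend}, and~\ref{lem:backtrack} apply as before.
\end{proof}

Next, Theorem~\ref{thm:model} does not extend from clauses to sentences with a quantifier alternation. Hence no formalism
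at level~(3) is universal, whether it is enumerable or not.

\begin{proposition}
There is a finitary saturation that has no model in which the truth of $\exists\forall$-sentences is decidable.
\end{proposition}
\begin{proof}
Write $\bar k$ for $g^k(c)$. Take the unit clause $P(\bar k,\bar n,y)$ whenever $t_k$ reaches $\yes$ in exactly $n$ steps.
Take $\neg P(\bar k,x,\bar n)$ whenever it reaches $\no$ in exactly $n$ steps. These units are jointly satisfiable. They
entail a clause exactly if it is a tautology or one of them subsumes it, and this is decidable. Present their theory by
Theorem~\ref{thm:universal}. In every model, $\exists x\forall y\,P(\bar k,x,y)$ is true if $t_k\Rightarrow^*\yes$ and false
if $t_k\Rightarrow^*\no$.
\end{proof}

Finally, $N_U$ is in general not reductive: the literal $L$ can be maximal in~\eqref{c:start}. This is necessary already
for the strict partial ordering on which approximation refinement diverges in~\cite{TVW19}.

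\begin{proposition}
Let $N$ be satisfiable, reductive, and saturated without selection under any atom ordering. Then $N$ does not entail all
of $\neg R(x,x)$, $R(x,g(x))$, and $R(x,y)\land R(y,z)\imp R(x,z)$.
\end{proposition}
\begin{proof}
Suppose that it does. Every model then contains an infinite $R$-chain. For finitely many atoms in one variable, two members
of the chain agree on all of them. By compactness, some model has elements $\alpha,\beta$ with $R(\alpha,\beta)$ that agree
on all such atoms.

Let $S$ consist of the ground atoms whose spare constants form a proper subset of $\{k_1,k_2,k_3\}$. Define a valuation on
$S$ by interpreting each of the pairs $(k_1,k_2)$, $(k_2,k_3)$, and $(k_3,k_1)$ as $(\alpha,\beta)$. The three definitions
agree where they overlap. As $N$ is reductive, all spare constants of an instance occur in its maximal atom. So $S$ is
closed, and every instance lying in $S$ is covered by one of the pairs and is true. Lemma~\ref{lem:local} yields a model of
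$N$ with $R(k_1,k_2)$, $R(k_2,k_3)$, and $R(k_3,k_1)$, a contradiction.
\end{proof}

\section{Discussion}\label{sec:discussion}

In terms of expressivity, the superior formalism that is missing in~\cite{TVW19} exists. Finitary saturations represent
exactly the effective structures over finite signatures. A decision procedure is, of course, also a finite description of
such a structure. Theorem~\ref{thm:universal} replaces it by finitely many clauses and an ordering. The clauses alone
determine which queries are true. The ordering only says which finitely many instances have to be inspected, and the same
propositional test then evaluates clauses in all effective structures.

The result does not provide a practical method for finding models. We make no claim about efficiency. Our orderings are not
designed to be simplification orderings, and our saturations rely on the semantic redundancy of ground inferences. We do
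not know whether Theorem~\ref{thm:universal} holds for computable simplification orderings, or for the stricter notion of
saturation in~\cite{TVW19}. We also have not treated superposition with built-in equality.

By Theorem~\ref{thm:re}, every recognizable class of finitary saturations misses some clause set with an effective model.
It remains to find large recognizable classes. A second task is to identify selection strategies that, like the one for
MSLH clauses, preserve the existence of effective models.

\begin{thebibliography}{99}

\bibitem{BG01}
L.~Bachmair and H.~Ganzinger.
Resolution theorem proving.
In \emph{Handbook of Automated Reasoning}. Elsevier, 2001.

\bibitem{BasinG01}
D.~Basin and H.~Ganzinger.
Automated complexity analysis based on ordered resolution.
\emph{J. ACM} 48(1), 2001.

\bibitem{BT95}
J.~A. Bergstra and J.~V. Tucker.
Equational specifications, complete term rewriting systems, and computable and semicomputable algebras.
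\emph{J. ACM} 42(6), 1995.

\bibitem{BlG00}
A.~Blumensath and E.~Gr\"adel.
Automatic structures.
In \emph{LICS}, 2000.

\bibitem{CLP04}
R.~Caferra, A.~Leitsch, and N.~Peltier.
\emph{Automated Model Building}.
Kluwer, 2004.

\bibitem{CK12}
Y.~Chevalier and M.~Kourjieh.
Automated synthesis of a finite complexity ordering for saturation.
Preprint, 2012.

\bibitem{CL07}
T.~Colcombet and C.~L\"oding.
Transforming structures by set interpretations.
\emph{Log. Methods Comput. Sci.} 3(2), 2007.

\bibitem{Comon90}
H.~Comon.
Solving symbolic ordering constraints.
\emph{Int. J. Found. Comput. Sci.} 1(4), 1990.

\bibitem{CD94}
H.~Comon and C.~Delor.
Equational formulae with membership constraints.
\emph{Inf. Comput.} 112(2), 1994.

\bibitem{CV58}
W.~Craig and R.~L. Vaught.
Finite axiomatizability using additional predicates.
\emph{J. Symb. Log.} 23(3), 1958.

\bibitem{Del04}
C.~Delhomm\'e.
Automaticit\'e des ordinaux et des graphes homog\`enes.
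\emph{C. R. Math.} 339(1), 2004.

\bibitem{Freuder82}
E.~C. Freuder.
A sufficient condition for backtrack-free search.
\emph{J. ACM} 29(1), 1982.

\bibitem{GM02}
R.~Givan and D.~McAllester.
Polynomial-time computation via local inference relations.
\emph{ACM Trans. Comput. Log.} 3(4), 2002.

\bibitem{Hodges85}
W.~Hodges.
\emph{Building Models by Games}.
Cambridge University Press, 1985.

\bibitem{HW09}
M.~Horbach and C.~Weidenbach.
Decidability results for saturation-based model building.
Research Report MPI-I-2009-RG1-004, 2009.

\bibitem{JRS26}
M.~Janota, M.~Rawson, and S.~Schulz.
Case study: Saturations as explicit models in equational theories.
arXiv:2602.16324, 2026.

\bibitem{Kleene52}
S.~C. Kleene.
Finite axiomatizability of theories in the predicate calculus using additional predicate symbols.
\emph{Mem. Amer. Math. Soc.} 10, 1952.

\bibitem{TVW19}
A.~Teucke, M.~Voigt, and C.~Weidenbach.
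On the expressivity and applicability of model representation formalisms.
arXiv:1905.03651, 2019.

\end{thebibliography}

\end{document}
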